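# Straight-Through Weight Updates as Averaged Bit Flips in Stochastic Binary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary weights are usually trained by updating real-valued latent weights with a straight-through (ST) gradient. Shekhovtsov and Yanush showed that, in a stochastic binary network, this procedure is mirror descent on the weight probabilities, and that with weight decay it performs variational Bayesian learning. We give a simpler proof of both results. Once the noise is fixed, a weight has two possible values and the update picks the cheaper one. Averaging over the noise gives mirror descent. The argument uses no critical point equation, convexity or duality, and it applies to every noise distribution.

## 1 Introduction

Networks with binary weights are cheap to store and to evaluate, but their weights cannot follow a gradient. The common remedy [4, 9] keeps a real *latent weight* behind each bit and updates it with the gradient computed for the bit. Helwegen et al. [7] argued that these numbers act as inertia rather than as weights. Bai et al. [3] related the update to dual averaging, and Ajanthan et al. [2] to mirror descent (MD).

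Shekhovtsov and Yanush [15] studied the update in *stochastic binary networks*, where a bit is obtained by comparing its latent weight with a noise of cdf $F$. Their Proposition 1 says that SGD with the identity ST rule is stochastic MD in the weight probabilities, for a divergence determined by $F$. We take this as their main theorem, together with its Bayesian extension, their Proposition 2.

Their proof follows [2] and is the shortest we know. It inverts $F$ to build a strictly convex, differentiable mirror map. It then replaces the proximal problem by its critical point equation, which requires the critical point to be feasible, and matches that equation with SGD. Weight decay needs a second calculation, and projected gradient descent is treated separately.

Our goal is to remove these steps. We write the same divergence as the expected cost of flipping a bit, after which the proximal problem is solved by comparing two numbers. Weight decay adds one term to the comparison, and projection is a special case. The earlier proof is already short, so the gain lies in needing fewer tools, cases and hypotheses. The main proof consists of the definitions in Section 3 and the few lines of Appendix C.1. Its ingredients are classical and are credited in Appendix A.

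## 2 Derivation and Analysis

**Notation.** We write $[\cdot]$ for the indicator of an event. A weight vector $w\in\{-1,1\}^m$ is sampled as $w_i=2[z_i\le\eta_i]-1$, where $\eta$ holds the latent weights and the $z_i$ are independent with cdf $F$. Thus $w_i=1$ with probability $\theta_i=F(\eta_i)$. The loss $\mathcal L$ on a mini-batch is continuously differentiable on $\mathbb R^m$, and $w^{i\leftarrow s}$ denotes $w$ with its $i$-th entry replaced by $s$.

**Derivation.** The expected loss is affine in each $\theta_i$, so its partial derivative is its slope:

$$
\frac{\partial\,\mathbb E\mathcal L(w)}{\partial\theta_i}
=\mathbb E\big(\mathcal L(w^{i\leftarrow1})-\mathcal L(w^{i\leftarrow-1})\big)
=\mathbb E\int_{-1}^{1}\partial_i\mathcal L(w^{i\leftarrow s})\,ds. \tag{1}
$$

Drawing one sample and freezing the integrand at $s=w_i$ gives the estimate

$$
g=2\nabla\mathcal L(w). \tag{2}
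$$

This is the output of the identity ST rule [15, Alg. 2]. Hence *the vector that this rule applies to $\eta$ is an estimate of the gradient in $\theta$*. The linearization is that of [17, 16, 15]. As in [15], stochastic MD will mean MD with this possibly biased estimate.

**Bias Analysis.** The estimate is unbiased for multilinear losses. Appendix B bounds its bias in general and explains why we do not reprove the ascent-direction claims of [15]. Nothing below depends on the bias, because the proofs hold for an arbitrary vector $g$.

## 3 Latent Weights Price the Flips

**One Noise for All Probabilities.** Consider a single weight, encoded as a bit in $\{0,1\}$. Since $F$ is nondecreasing and right-continuous, for $0<u<1$ the set $\{\eta: F(\eta)\ge u\}$ is a closed half-line. Call its endpoint $Q(u)$, so that $Q(u)\le\eta$ exactly when $u\le F(\eta)$.

Draw $u$ uniformly from $(0,1)$, and put $z=Q(u)$ and $x_\theta=[u\le\theta]$ for $\theta\in[0,1]$. Then

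$$
\mathbb E\,x_\theta=\theta,\qquad x_{F(\eta)}=[z\le\eta]. \tag{3}
$$

In particular, $z$ has cdf $F$, and $x_{F(\eta)}$ is the bit that the network samples at $\eta$.

**Flip Cost.** Let keeping this bit be free, and let flipping it cost the margin $|z-\eta|$. The cost of choosing $b\in\{0,1\}$ is then

$$
c_\eta(b)=(z-\eta)\,(b-[z\le\eta])\ \ge 0. \tag{4}
$$

Our divergence is the expected cost of moving to probability $\theta$:

$$
D(\theta\,\|\,\eta)=\mathbb E\,c_\eta(x_\theta)=\int_{F(\eta)}^{\theta}\big(Q(u)-\eta\big)\,du\ \in[0,\infty]. \tag{5}
$$

For vectors we sum over the coordinates.

*This is the divergence of [15].* There $F$ is continuous and strictly increasing, so $Q=F^{-1}$, and the mirror map $\Phi$ is an antiderivative of $Q$. With $\theta'=F(\eta)$, the integral in (5) reads

$$
\Phi(\theta)-\Phi(\theta')-\Phi'(\theta')(\theta-\theta')=D_\Phi(\theta,\theta').
$$

The same holds when $F$ increases strictly only on a support interval, as long as $\eta$ lies in that interval.

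**Mirror Descent.** For a fixed noise, the ST step flips a bit when the predicted gain outweighs the margin. On average, this rule is MD.

**Proposition 1.** *Let $F$ be any cdf, $\varepsilon>0$ and $\eta^t,g^t\in\mathbb R^m$. Put $\theta^t=F(\eta^t)$ and $\eta^{t+1}=\eta^t-\varepsilon g^t$. Then $\theta^{t+1}=F(\eta^{t+1})$ minimizes*

$$
\langle g^t,\theta-\theta^t\rangle+\tfrac1\varepsilon D(\theta\,\|\,\eta^t) \tag{6}
$$

*over $\theta\in[0,1]^m$. If $F$ is continuous, it is the only minimizer.*

The proof is in Appendix C.1. Taking $g^t$ from (2), and $F$ as in [15], gives their Proposition 1. By uniqueness, the two algorithms produce the same probabilities at every step when run with the same samples.

**Variational Bayesian Learning.** For logistic noise, $Q(u)=\log\frac{u}{1-u}$ and $\Phi$ is the negative entropy. Therefore $D(\theta\|\eta)=\mathrm{KL}(\mathrm{Ber}(\theta)\,\|\,\mathrm{Ber}(F(\eta)))$, and $D(\theta\|0)$ is the KL divergence to the uniform prior.

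Given $N$ data points, the KL divergence from the factorized distribution $\mathrm{Ber}(\theta)$ to the posterior is, up to an additive constant, $N$ times

$$
\mathbb E\,\mathcal L(w)+\lambda D(\theta\,\|\,0),\qquad \lambda=1/N,
$$

where $\mathcal L$ is the mean negative log-likelihood. Composite MD linearizes the first term and keeps the second. The prior is thus one more flip cost.

**Proposition 2.** *Let $F$ be any cdf, $\varepsilon>0$, $\lambda\ge0$ and $\gamma=\varepsilon/(1+\varepsilon\lambda)$. Let $\eta^{t+1}=\eta^t-\gamma(g^t+\lambda\eta^t)$ be the SGD step with weight decay. Then $F(\eta^{t+1})$ minimizes*

$$
\langle g^t,\theta-\theta^t\rangle+\tfrac1\varepsilon D(\theta\,\|\,\eta^t)+\lambda D(\theta\,\|\,0) \tag{7}
$$

*over $\theta\in[0,1]^m$, uniquely if $F$ is continuous.*

The proof is in Appendix C.2. The logistic case is Proposition 2 of [15]. The correspondence is exact: any learning rate $\gamma>0$ with $\gamma\lambda<1$ arises from $\varepsilon=\gamma/(1-\gamma\lambda)$.

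## 4 Examples

**Bounded Noise and Projected Gradient.** Let $F$ be continuous and strictly increasing on a bounded support interval. Clipping $\eta^{t+1}$ to that interval does not change $F(\eta^{t+1})$. By Proposition 1, *clipped SGD is therefore MD with $D_\Phi$ at every step, including steps that reach the boundary.*

For uniform noise on $[-1,1]$ we have $Q(u)=2u-1$ and $D(\theta\|\eta^t)=\|\theta-\theta^t\|^2$. Then (6) is projected gradient descent with step $\varepsilon/2$, which recovers the interpretation of [9] given in [15].

Without clipping, the divergence has to remember $\eta^t$. For the same noise, $\eta^t=1$ and $\eta^t=2$ both give $\theta^t=1$, but a step with $\varepsilon g^t=1$ leads to the probabilities $1/2$ and $1$, respectively. Proposition 1 covers this case as stated.

**No Noise.** For $z=0$ we get $D(\theta\|\eta)=\sum_i|\eta_i|\,\big|\theta_i-[\eta_i\ge0]\big|$. So *deterministic ST is a proximal step for a weighted Hamming distance*, and no limit of smooth models is needed. The weights in this distance express the inertia described in [7].

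## 5 Conclusion

The ST update solves a choice between two values for each realization of the noise, and the MD objective is the average cost of that choice. This one observation yields the mirror descent, variational and projected gradient interpretations of latent weights.

# Appendix

## A Related Work

**ST as Optimization.** The closest proofs are those of [2, 15], and the mirror map with $\Phi'=F^{-1}$ comes from them. Ajanthan et al. keep the critical point feasible by requiring the inverse to diverge at the boundary. Dockhorn et al. [5] use Fenchel duality and generalized conditional gradient. Le et al. [10, Prop. 1] absorb a linear term into the latent weight, as we do in (8), starting from a regularizer whose minimizer is already known. Meng et al. [12] derive a related Bayesian update.

**Noise as Regularization.** That a noisy maximization is, on average, a regularized one is known from discrete choice [8, 6] and online learning [1]. Abernethy et al. [1] give the one-dimensional regularizer as a quantile integral, for continuous noise with a finite mean, in a framework based on convex conjugates.

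**Pointwise Comparison.** Minimizing an integral by minimizing its integrand is the argument of the Neyman–Pearson lemma and the bathtub principle [11]. Writing a binary Bregman divergence as a mixture of threshold regrets goes back to Schervish [14]; see also [13]. We claim none of these ideas. Our contribution is to apply them to the proximal step of [15], which we have not seen done before.

## B Analysis of the Bias

**I) How large is the bias?** Suppose $\partial_i\mathcal L$ is $K$-Lipschitz in its $i$-th argument. By (1) and (2),

$$
\Big|\mathbb E g_i-\frac{\partial\,\mathbb E\mathcal L}{\partial\theta_i}\Big|\le \mathbb E\int_{-1}^1K|s-w_i|\,ds=2K.
$$

Multilinear losses have $K=0$. In general, $\mathbb Eg_i$ has the sign of the true derivative whenever $|\mathbb E\,\partial_i\mathcal L|>K$. If this holds for every $i$, then $\mathbb Eg$ is an ascent direction in $\theta$.

**II) Does this extend to shared parameters?** Item III of the bias analysis in [15] asserts that it does, for activations that depend arbitrarily on parameters $\phi$. This fails as stated.

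Take $\mathcal L(w)=w_1^2+3w_1-4w_2$, so that $K=2$. Let both units have the same preactivation $\phi$ and logistic noise, and choose $\phi$ with $F(\phi)=7/8$. Then $\mathbb E\nabla\mathcal L=(4.5,-4)$ satisfies the condition. Since $\mathbb E\mathcal L=2-2F(\phi)$, the true derivative is $-2F'(\phi)$. The expected ST derivative is $2F'(\phi)(4.5-4)=F'(\phi)$, which has the opposite sign.

Doubling the second unit's backward factor changes the expected ST derivative to $-7F'(\phi)$. So a positive rescaling can reverse the estimator, contrary to item II of [15]. Propositions 1 and 2 of [15] do not rely on either item.

## C Mirror Descent and Variational Mirror Descent

Both objectives are sums over coordinates, so we take $m=1$ and write $\eta,g,\eta^+$ for $\eta^t,g^t,\eta^{t+1}$. The costs $J$ below are at least $-\varepsilon|g|$, so their expectations exist, possibly equal to $+\infty$.

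### C.1 Mirror Descent

**Proposition 1** (restated). *For $\eta^+=\eta-\varepsilon g$, the probability $F(\eta^+)$ minimizes (6), uniquely if $F$ is continuous.*

*Proof.* By (3) and (5), $\varepsilon$ times the objective is, up to a constant, $\mathbb E\,J(x_\theta)$, where

$$
J(b)=\varepsilon g\,b+c_\eta(b).
$$

Fix $u$ and compare the two bits. By (4),

$$
J(1)-J(0)=\varepsilon g+z-\eta=z-\eta^+. \tag{8}
$$

So a cheapest bit is $[z\le\eta^+]$, which equals $x_{F(\eta^+)}$ by (3). Hence $J(x_\theta)\ge J(x_{F(\eta^+)})$ for every $\theta$ and every $u$. Averaging over $u$ shows that $F(\eta^+)$ is a minimizer.

The minimum is finite, because this bit is flipped only when $z$ lies between $\eta$ and $\eta^+$. If $\theta\ne F(\eta^+)$, then $x_\theta\neq x_{F(\eta^+)}$ with positive probability. For continuous $F$, the tie $z=\eta^+$ has probability zero, so the averaged inequality is strict. ∎

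### C.2 Latent Weight Decay

**Proposition 2** (restated). *For $\eta^+=\eta-\gamma(g+\lambda\eta)=\frac{\eta-\varepsilon g}{1+\varepsilon\lambda}$, the probability $F(\eta^+)$ minimizes (7), uniquely if $F$ is continuous.*

*Proof.* Add $\varepsilon\lambda\,c_0(b)$ to $J(b)$. This adds $\varepsilon\lambda D(\theta\|0)$ to the average and turns (8) into

$$
J(1)-J(0)=\varepsilon g+z-\eta+\varepsilon\lambda z=(1+\varepsilon\lambda)(z-\eta^+).
$$

A cheapest bit is again $[z\le\eta^+]$, and its added cost is at most $\varepsilon\lambda|\eta^+|$. The rest of the proof is unchanged. ∎
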